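\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\newcommand\down{{\downarrow}}
\newcommand\rr{\boldsymbol r}
\newcommand\CC{\mathcal C}
\newcommand\AK{\mathcal A}

\begin{document}
\title{\bf Adhesivity reduces to one-adhesivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz turned the adhesivity of two polymatroids into an amalgam problem,
provided that one of them has only one point outside their common part. We
remove this restriction by enlarging the common part: two arbitrary
polymatroids are adhesive if and only if two explicit one-point extensions
of a third polymatroid have an amalgam. The reduction can be iterated. A
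polymatroid admits $d$ rounds of the Copy Lemma if and only if an explicit
extension of it by one-time pads admits $d$ rounds of the
Ahlswede--K\"orner lemma. Without the pads this is false, even for matroids.
For matroids, and with no bound on the number of rounds, copying two
elements at a time is as strong as the unrestricted Copy Lemma.
\end{abstract}

\noindent\emph{Keywords:} polymatroid, amalgam, adhesivity, Copy Lemma,
Ahlswede--K\"orner lemma

\noindent\emph{Classification:} 05B35, 94A15, 52B12

\section{Preliminaries}\label{sec:prelim}

A \emph{polymatroid} $(f,N)$ consists of a finite ground set $N$ and a
monotone submodular real function $f$ on its subsets with $f(\emptyset)=0$.
For matroid terminology we refer to \cite{oxley}. Unions are written by
juxtaposition, and singletons are identified with their elements. For
arbitrary subsets of the ground set put
$$
  f(A|C)=f(AC)-f(C),\qquad f(A,B|C)=f(A|C)-f(A|BC),
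$$
and $f(A,B)=f(A,B|\emptyset)$. In a polymatroid these numbers are
non-negative, and they obey the chain rule $f(A,BC|D)=f(A,B|D)+f(A,C|BD)$.
The set $C$ \emph{spans} $A$ if $f(A|C)=0$. A function vanishing at
$\emptyset$ is a polymatroid as soon as it satisfies the \emph{basic
inequalities} \cite{fmadhe}: $f(i|N{-}i)\ge0$ for $i\in N$, and
$f(i,j|K)\ge0$ for distinct $i,j\notin K$.

The \emph{direct sum} of polymatroids $(f,N)$ and $(h,E)$ on disjoint sets
is $(f\oplus h)(K)=f(K\cap N)+h(K\cap E)$. The polymatroid $\rr_a$ takes $1$
on sets containing $a$, and $0$ on the others.

\subsection{Amalgams, adhesivity, and tightening}

Suppose $(f_X,MX)$ and $(f_Y,MY)$ both extend $(f,M)$, where $M$, $X$, $Y$
are disjoint. An \emph{amalgam} is a common polymatroid extension $g$ on
$MXY$. By submodularity,
\begin{equation}\label{eq:rank}
   g(MXY)\le f_X(MX)+f_Y(MY)-f(M).
\end{equation}
Equality means $g(X,Y|M)=0$. In that case $g$ is an \emph{adhesive
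extension}, and $f_X$ and $f_Y$ are \emph{adhesive}. This notion is due to
Mat\'u\v s \cite{fmadhe}. \emph{One-adhesivity} is the special case $|Y|=1$.

\emph{Tightening} $(h,E)$ at $a\in E$ gives the polymatroid
$h\down a=h-h(a|E{-}a)\,\rr_a$. A one-point extension is \emph{tight} if the
old elements span the new one. Our starting point is the following theorem
of Csirmaz \cite[Theorem 7]{oneadh}:
\begin{quote}
\emph{When $Y=\{y\}$, the pair $f_X$, $f_Y$ is adhesive exactly when $f_X$
and $f_Y\down y$ have an amalgam.}
\end{quote}
Theorem \ref{thm:main} gives such a criterion for all $X$ and $Y$, again
with a tight one-point extension in place of $f_Y$. The common part of the
two polymatroids grows in the process. Proposition \ref{prop:base} shows
that one cannot keep both $M$ and $f_X$, even when $|M|=|Y|=2$.

\subsection{Copies and Ahlswede--K\"orner extensions}\label{subsec:copy}

Let $(f,N)$ be a polymatroid and $M,Y_1,\dots,Y_k\subseteq N$. An extension
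$g$ of $f$ by new elements $z_1,\dots,z_k$ is a \emph{$k$-point copy} of
$Y_1,\dots,Y_k$ over $M$ if
$$
  g(z_1\dots z_k,N|M)=0\quad\text{and}\quad
  g\big(A\cup\{z_j:j\in J\}\big)=f\big(A\cup{\textstyle\bigcup_{j\in J}}Y_j\big)
$$
for all $A\subseteq M$ and $J\subseteq\{1,\dots,k\}$. When the $Y_j$ are the
singletons of $N{-}M$, we speak of a \emph{full copy} of $f$ over $M$. In
this case the copy of $a$ is denoted by $a'$, and $a'=a$ for $a\in M$. Thus
a full copy is an amalgam of $f$ and its isomorphic image on $N'$ which has
total rank $2f(N)-f(M)$.

For $M,Y\subseteq N$, an extension $g$ of $f$ by a single element $z$ is an
\emph{Ahlswede--K\"orner (AK) extension} for $Y$ over $M$ if
$$
  g(z|M)=0\quad\text{and}\quad g(A|z)=f(A|Y)\ \text{ for all }A\subseteq M,
$$
see \cite{bfp,mmrv}. Taking $A=M$ shows that $g(z)=f(M,Y)$. Hence the two
conditions together say that $g(Az)=f(AY)-f(Y|M)$ for all $A\subseteq M$. In
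a one-point copy $g(z|N)=g(z|M)=f(Y|M)$, which gives the following instance
of Csirmaz's theorem.

\begin{lemma}\label{lemma:ak}
If $g$ is a one-point copy of $Y$ over $M$, then $g\down z$ is an AK
extension for $Y$ over $M$. If $g$ is such an AK extension, then
$g+f(Y|M)\,\rr_z$ is a one-point copy of $Y$ over $M$. \qed
\end{lemma}

Iterated extensions are described by the recursive scheme of \cite{bfp}. The
classes $\CC_0$, $\CC^k_0$ and $\AK_0$ contain all polymatroids, and $(f,N)$
belongs to
\begin{itemize}
\item $\CC_{d+1}$ if for every $M$ it has a full copy in $\CC_d$;
\item $\CC^k_{d+1}$ if for every $M,Y_1,\dots,Y_k$ it has a $k$-point copy
in $\CC^k_d$;
\item $\AK_{d+1}$ if for every $M,Y$ it has an AK extension in $\AK_d$.
\end{itemize}
The index $\infty$ denotes the intersection over all $d$. Members of $\CC_1$
are the self-adhesive polymatroids of \cite{fmadhe}.

All defining conditions are linear. By induction, for finite $d$ the members
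of each class on a fixed ground set form a polyhedral cone. The \emph{Copy
Lemma} \cite{dfz,zy} says that entropic polymatroids have entropic full
copies, so they lie in $\CC_\infty$. A linear inequality valid on $\CC_d$ is
therefore an information inequality, and we say that it has a \emph{copy
proof of depth $d$}. Inequalities valid on $\AK_d$ have an \emph{AK proof of
depth $d$}.

Kaced \cite{kaced} proved that, for balanced inequalities, the AK method is
equivalent to copying one variable at a time. G\"urp\i nar and Romashchenko
\cite{gr} copied pairs of variables, and asked for a structural explanation
of such copies similar to the one the AK lemma gives for single variables.
The survey \cite{exploring} describes the AK method as strictly weaker than
the Copy Lemma. Theorem \ref{thm:iterated} identifies what is missing from
it: after one-time pads have been added, a single AK step replaces a copy
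step of any size.

The next lemma is the polymatroid form of the Ingleton--Main lemma
\cite{im}, see \cite[Proposition 3.16]{bfp}. It is needed only in the
counterexamples.

\begin{lemma}\label{lemma:lines}
Suppose $L_1,L_2,L_3$ have rank $2$, their pairwise unions have rank $3$, and
their union has rank $4$.
\begin{enumerate}
\item[\rm(a)] In any extension, an element spanned by $L_1$ and by $L_2$ is
spanned by $L_3$.
\item[\rm(b)] In an AK extension for $L_3$ over $L_1L_2$ the new element has
rank $1$ and is spanned by each $L_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be the extension and $z$ the element. In (a) we have
$g(L_3z)\le g(L_1L_3z)+g(L_2L_3z)-g(L_1L_2L_3z)=2$. In (b) we have $g(z)=1$
and $g(L_1|z)=g(L_2|z)=1$. So both $L_1$ and $L_2$ span $z$, and (a)
applies.
\end{proof}

\subsection{Minors, principal extensions, and pads}

We use the word minor in a wide sense. Let $Z\subseteq N$, let $\varphi$
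assign a subset of $N$ to each element of a finite set $E$, and put
$\varphi(A)=\bigcup_{a\in A}\varphi(a)$. The polymatroid
$A\mapsto f(\varphi(A)|Z)$ on $E$ is a \emph{minor} of $(f,N)$. This covers
restriction, the contraction $f/Z$, and merging or duplicating elements.

For $t\ge0$ the \emph{free extension} of $f$ by an element $p$ of rank $t$
takes the value $f(A)+t$ at $Ap$. For $L\subseteq N$ the \emph{principal
extension} by $p$ on $L$ with value $t$ takes
$$
   \min\{f(A)+t,\ f(AL)\}
$$
at $Ap$. Both are polymatroids \cite{lovasz,entreg}, and in the second one
$L$ spans $p$.

Let $N^+$ consist of $N$ and two new elements $u_a$, $p_a$ for each
$a\in N$. For $I\subseteq N$ write $u_I=\{u_a:a\in I\}$,
$p_I=\{p_a:a\in I\}$, and $w(I)=\sum_{a\in I}f(a)$. The \emph{padding} of
$f$ is the function
\begin{equation}\label{eq:pad}
  f^+(A\,u_I\,p_J)=f\big(A\cup(I\cap J)\big)+w(I\cup J),
  \qquad A,I,J\subseteq N.
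\end{equation}
One should think of $u_a$ as a fresh random key, and of $p_a$ as the
one-time pad encryption $a+u_a$. Padding $d$ times gives $(f^{+d},N^{+d})$.
The map $f\mapsto f^{+d}$ is linear.

\begin{lemma}\label{lemma:pad}
The padding $f^+$ arises from $f$ by free and principal extensions. It is
the only polymatroid $h$ on $N^+$ which extends $f$ and satisfies
\begin{enumerate}
\item[\rm1.] $h(u_a)=h(p_a)=f(a)$ for all $a\in N$;
\item[\rm2.] $h(u_N|N)=w(N)$;
\item[\rm3.] for all $a\in N$, any two of $a$, $u_a$, $p_a$ span the third.
\end{enumerate}
\end{lemma}
\begin{proof}
Add each $u_a$ freely with rank $f(a)$, and then each $p_a$ principally on
$\{a,u_a\}$ with value $f(a)$. Conditions 1 and 2 are clear. Condition 3
holds because the triple and its two-element subsets all have rank $2f(a)$.

It remains to derive (\ref{eq:pad}) from the conditions. Let
$B=A\cup(I\cap J)$. By Condition 3 the sets $Au_Ip_J$ and $Bu_Ip_{J-I}$ span
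each other. Furthermore,
$$
  w(I\cup J)\ge h(u_Ip_{J-I}|B)\ge h(u_Ip_{J-I}|N)=h(u_{I\cup J}|N)
  \ge w(I\cup J),
$$
where the last step uses Conditions 1 and 2. Thus
$h(Au_Ip_J)=f(B)+w(I\cup J)$.
\end{proof}

\section{Adhesivity and one-point amalgams}\label{sec:main}

Throughout this section $(f_X,MX)$ and $(f_Y,MY)$ extend $(f,M)$, and
$N=MXY$. The letters $A$, $I$, $J$ denote subsets of $M$, $X$, $Y$,
respectively. Put
$$
   m_Y(J)=\sum_{j\in J}f_Y(j),\qquad \delta_Y=m_Y(Y)-f_Y(Y|M).
$$
Take a new element $\hat y$, and define $\hat f_Y$ on $MY\hat y$ by
\begin{equation}\label{eq:hat}
   \hat f_Y(AJ)=f(A)+m_Y(J),\qquad \hat f_Y(AJ\hat y)=f_Y(AJ)+\delta_Y.
\end{equation}
In words, the elements of $Y$ are made free, and all their dependencies are
stored in $\hat y$. Contracting $\hat y$ gives back $f_Y$. This is a
polymatroid version of the classical way of writing a matroid quotient as an
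extension followed by a contraction \cite[Section 7.3]{oxley}.

The function $\hat f_Y$ is a tight one-point extension of $f\oplus m_Y$.
Indeed, $\hat f_Y(\hat y|MY)=0$ by the choice of $\delta_Y$. The basic
inequality $\hat f_Y(i,\hat y|AJ)\ge0$ reads $f_Y(i|AJ)\le f(i|A)$ for
$i\in M$, and $f_Y(i|AJ)\le f_Y(i)$ for $i\in Y$. The other basic
inequalities are inherited from $f\oplus m_Y$ or from $f_Y$. Define $m_X$,
$\delta_X$, $\hat x$ and $\hat f_X$ in the same way.

\begin{theorem}\label{thm:main}
For arbitrary $X$ and $Y$ the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $f_X$ and $f_Y$ are adhesive.
\item[\rm(b)] $f_X\oplus m_Y$ and $\hat f_Y$ have an amalgam.
\item[\rm(c)] The tight one-point extensions $\hat f_X\oplus m_Y$ and
$\hat f_Y\oplus m_X$ of $f\oplus m_X\oplus m_Y$ have an amalgam.
\end{enumerate}
Moreover, contracting $\hat y$ in {\rm(b)}, or $\hat x\hat y$ in {\rm(c)},
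maps the amalgams bijectively onto the adhesive extensions of $f_X$ and
$f_Y$.
\end{theorem}
\begin{proof}
Consider the polymatroids $b=f\oplus m_X\oplus m_Y$, $b_X=f_X\oplus m_Y$ and
$b_Y=f_Y\oplus m_X$ on $N$.

(a)$\Rightarrow$(c). Let $g$ be an adhesive extension. For $K\subseteq N$
set
\begin{align*}
  G(K)&=b(K), & G(K\hat x)&=b_X(K)+\delta_X,\\
  G(K\hat y)&=b_Y(K)+\delta_Y, & G(K\hat x\hat y)&=g(K)+\delta_X+\delta_Y.
\end{align*}
Then $G$ extends both polymatroids in (c), and we check the basic
inequalities. At $K=N$ all four values equal $b(N)$; for the last one this
is the equality in (\ref{eq:rank}). Together with the monotonicity of $g$,
this settles the basic inequalities of the first kind.

Those of the second kind with $i,j\in N$ are inherited from $b$, $b_X$,
$b_Y$ and $g$. Let $K=AIJ$. The inequalities for $i\in N{-}K$ and
$j\in\{\hat x,\hat y\}$ amount to
$$
  g(i|K)\le b_X(i|K)\le b(i|K),\qquad g(i|K)\le b_Y(i|K)\le b(i|K).
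$$
The pair $b_X(i|K)$, $b(i|K)$ equals $g(i|AI)$, $g(i|A)$ when $i\in M$. It
equals $g(i|AI)$, $g(i)$ when $i\in X$, and $g(i)$, $g(i)$ when $i\in Y$. So
the first chain follows from the submodularity of $g$, and the second one is
symmetric. Finally,
$$
  G(\hat x,\hat y|K)=f_X(AI)+f_Y(AJ)-f(A)-g(AIJ)=g(I,J|A)\ge0.
$$
Thus $G$ is an amalgam, and $G/\hat x\hat y=g$.

(c)$\Rightarrow$(b). Let $G$ be any amalgam in (c). The restriction of
$G/\hat x$ to $N$ is $b_X$. As $b_X(MY)=b(MY)$, we have $G(\hat x,MY)=0$.
Since $MY$ spans $\hat y$, also $G(\hat x,MY\hat y)=0$. Therefore $G/\hat x$
agrees on $MY\hat y$ with $G$, that is, with $\hat f_Y$. So $G/\hat x$ is an
amalgam in (b).

(b)$\Rightarrow$(a). Let $G$ be any amalgam in (b), and $g=G/\hat y$. Then
$g$ extends $f_Y$. As $N$ spans $\hat y$,
$$
  g(N)=b_X(N)-\delta_Y=f_X(MX)+f_Y(Y|M).
$$
On the other hand,
$$
  g(N)\le g(MX)+g(Y|M)=f_X(MX)-G(\hat y,MX)+f_Y(Y|M).
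$$
Consequently $G(\hat y,MX)=0$, and so $g$ extends $f_X$ as well. The value
of $g(N)$ shows that $g$ is an adhesive extension.

The two contractions are onto by the first part of the proof. They are
injective, since the values not prescribed in advance are
$G(K\hat y)=g(K)+\delta_Y$ in (b), and
$G(K\hat x\hat y)=g(K)+\delta_X+\delta_Y$ in (c).
\end{proof}

When $Y=\{y\}$, contracting $y$ in the two polymatroids of (b) gives $f_X$
and $f_Y\down y$, with $\hat y$ in the role of $y$. This is the pair in
Csirmaz's theorem.

By tightness, every amalgam in (b) or (c) is itself adhesive. Thus
adhesivity on $n$ elements is one-adhesivity on $n+1$ elements, and is also
the adhesivity of two one-point extensions on $n+2$ elements. The general
amalgam problem reduces in the same way.

\begin{corollary}\label{corr:amalgam}
There are two tight one-point extensions of a polymatroid on $|N|+1$
elements, depending linearly on $(f_X,f_Y)$, which have an amalgam if and
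only if $f_X$ and $f_Y$ have one.
\end{corollary}
\begin{proof}
Add a new element $s$ to $M$. In both polymatroids give rank
$R=f_X(MX)+f_Y(MY)$ to all sets containing $s$. An amalgam of $f_X$ and
$f_Y$ has rank at most $R$, so it extends by the same rule. The result is
adhesive, because $s$ spans everything. Conversely, deleting $s$ from an
adhesive extension leaves an amalgam of $f_X$ and $f_Y$. Now apply Theorem
\ref{thm:main}(c).
\end{proof}

Csirmaz's criterion changes neither $M$ nor $f_X$. For $|Y|=2$ this is no
longer possible, even if $f_Y$ may be replaced by a whole family of
arbitrarily large polymatroids. In the next statement all gluing is along
$M$, and the other elements are renamed when necessary.

\begin{proposition}\label{prop:base}
There is an extension $f_Y$ of a polymatroid $(f,M)$ with $|M|=|Y|=2$ such
that no family $\mathcal H$ of extensions of $f$ has the following property:
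an extension of $f$ is adhesive with $f_Y$ if and only if it has an amalgam
with some member of $\mathcal H$.
\end{proposition}
\begin{proof}
Let $M=ab$, $Y=y_1y_2$, and let $f_Y$ be the V\'amos polymatroid. Its
singletons have rank $2$, pairs other than $y_1y_2$ have rank $3$, and all
other non-empty sets have rank $4$.

Suppose $\mathcal H$ exists. As $f$ is adhesive with $f_Y$, there is some
$h\in\mathcal H$. Every extension of $h$ has an amalgam with $h$, obtained
by duplicating elements. Hence every extension of $h$ is adhesive with
$f_Y$. Glue $f_Y$ adhesively to $h$, and then once more to the result.
Keeping only $M$ and the two instances of $Y$, we get a full copy of $f_Y$
over $M$.

It is well known that no such copy exists. By Lemma \ref{lemma:ak} it would
give an AK extension for $y_1$ over $ab$. By Lemma \ref{lemma:lines} the new
element has rank $1$ and is spanned by each of $a$, $b$, $y_1$, $y_2$. Then
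$f_Y(y_1y_2)\le2+2-1$, a contradiction.
\end{proof}

\section{One-element copies}\label{sec:one}

Two things are needed to iterate Theorem \ref{thm:main}. First, $\hat y$
must be obtained from a set which is already present, and the pads provide
such a set. Second, adding the pads must not cost any copy steps. We begin
with the closure properties which guarantee this. Lemma
\ref{lemma:principal} extends the result of Mat\'u\v s and Csirmaz
\cite[Section 5]{entreg} that $\CC_1$ is closed under tightening. The AK
counterpart of Lemma \ref{lemma:minor} for ordinary minors is
\cite[Proposition 3.18]{bfp}.

\begin{lemma}\label{lemma:minor}
The classes $\CC_d$ and $\CC^k_d$ are closed under minors, and they decrease
as $d$ grows. Moreover, $\CC_d\subseteq\CC^k_d$.
\end{lemma}
\begin{proof}
We prove closure and $\CC_d\subseteq\CC^k_d$ by induction, the case $d=0$
being trivial. A full copy over $M$ has a $k$-point copy of $Y_1,\dots,Y_k$
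as a minor: send $z_j$ to $Y'_j$. Hence members of $\CC_{d+1}$ have copies
of every kind in $\CC_d$, and $\CC_{d+1}\subseteq\CC^k_{d+1}$.

Let $f$ be in $\CC_{d+1}$ or $\CC^k_{d+1}$, and let $h(A)=f(\varphi(A)|Z)$.
To copy $Y_1,\dots,Y_k$ over $M$ in $h$, take an extension $g$ of $f$ in
$\CC_d$, respectively $\CC^k_d$, which copies
$\varphi(Y_1),\dots,\varphi(Y_k)$ over $\varphi(M)Z$. Put
$\varphi(z_j)=z_j$. Then $A\mapsto g(\varphi(A)|Z)$ is the required copy,
and it is in the same class as $g$.

The classes decrease because a polymatroid is a restriction of its copies.
\end{proof}

\begin{lemma}\label{lemma:principal}
The class $\CC_d$ is closed under free extensions, principal extensions,
padding, and tightening.
\end{lemma}
\begin{proof}
Padding is composed of free and principal extensions. To tighten $(h,E)$ at
$a$, add a principal element on $\{a\}$ with value $h(a|E{-}a)$, and
contract it. So it suffices to treat the first two operations, which we do
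by induction on $d$. The case $d=0$ is trivial.

Let $(f,N)\in\CC_{d+1}$, and let $f_p$ be its free or principal extension by
$p$. For each $M\subseteq N$ we need full copies of $f_p$ over $M$ and over
$Mp$ in $\CC_d$. They will be built from full copies of $f$ by free
extensions, principal extensions and minors. By induction and Lemma
\ref{lemma:minor}, these operations do not lead out of $\CC_d$.

Fix a full copy $g\in\CC_d$ of $f$ over $M$. If $p$ is free of rank $t$, add
two free elements of rank $t$ to $g$ to get the copy over $M$, and add one
to get the copy over $Mp$. From now on $p$ is principal on $L$ with value
$t$.

\smallskip
\emph{Copy over $M$.} Extend $g$ principally by $p$ on $L$ and then by $p'$
on $L'$, both with value $t$. Call the result $g_1$. Its restriction to $Np$
is $f_p$, and its restriction to $N'p'$ is the isomorphic image of $f_p$.
The total rank has not changed, so $g_1$ is a full copy of $f_p$ over $M$.

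\smallskip
\emph{Copy over $Mp$ when $t\ge f(L|M)$.} Here $Mp$ and $ML$ span each other
in $f_p$. Take a full copy of $f$ over $ML$ in $\CC_d$, add $p$ principally
on $L$ with value $t$, and add a duplicate $a'$ of each $a\in L{-}M$. This
is an amalgam of $f_p$ and its image on $N'p$. Its rank is
$2f(N)-f(ML)=2f_p(Np)-f_p(Mp)$, as required.

\smallskip
\emph{Copy over $Mp$ when $t<f(L|M)$.} Here $f_p(p|M)=f_p(p)=t$. As $g_1$ is
a copy over $M$, we have $g_1(p'|Np)=g_1(p|N'p')=t$. Let $g_2$ be the
principal extension of $g_1$ by $q$ on $\{p,p'\}$ with value $t$. If
$A\subseteq Np$ or $A\subseteq N'p'$, then $g_1(App')\ge g_1(A)+t$, and so
$$
   g_2(Aq)=g_1(A)+t.
$$
Thus $g_2(q)=t$, and $g_2/q$ agrees with $g_1$ both on $Np$ and on $N'p'$.
Furthermore, $g_2(pq)=g_2(p'q)=g_2(pp'q)=2t$, which means that $p$ and $p'$
span each other in $g_2/q$. Deleting $p'$ from $g_2/q$ therefore gives an
amalgam of $f_p$ and its image on $N'p$. Its rank is
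$2f(N)-f(M)-t=2f_p(Np)-f_p(Mp)$, so it is a full copy over $Mp$.
\end{proof}

Call $(f,N)$ a \emph{lattice polymatroid} if $N$ can be mapped into a
modular lattice of finite height so that $f(A)$ is the height of the join
$\bar A$ of the images of $A$. The first claim below is the usual common
information argument, see \cite{bbfp}.

\begin{lemma}\label{lemma:chain}
Lattice polymatroids belong to $\AK_\infty$. For every $d$ we have
$\CC_d\subseteq\AK_d\subseteq\CC^1_d$.
\end{lemma}
\begin{proof}
Let $\rho$ be the height function. Given $M$ and $Y$, send $z$ to
$\bar z=\bar M\wedge\bar Y$. In the resulting lattice polymatroid $g$ the
set $M$ spans $z$, and for $A\subseteq M$ modularity gives
$$
  g(A|z)=\rho(\bar A)-\rho(\bar A\wedge\bar z)
        =\rho(\bar A)-\rho(\bar A\wedge\bar Y)=f(A|Y).
$$
So lattice polymatroids have AK extensions which are lattice polymatroids,
proving the first claim.

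In particular $\rr_z\in\AK_d$, thus the convex cone $\AK_d$ is closed under
adding non-negative multiples of $\rr_z$. The class $\CC_d$ is closed under
minors and tightening. Both inclusions now follow from Lemma \ref{lemma:ak}
by induction on $d$.
\end{proof}

The next lemma carries out the step (b)$\Rightarrow$(a) of Theorem
\ref{thm:main} inside a given polymatroid. The set $P$ is the source of
$\hat y$.

\begin{lemma}\label{lemma:simulate}
Let $(f,N)$ be a polymatroid, $M\subseteq N$, and $Y=N{-}M$. Suppose the
ground set of an extension $h$ of $f$ contains a set $Y'=\{y':y\in Y\}$ of
distinct new elements and a set $P$ such that
\begin{equation}\label{eq:mask}
  h(N,Y')=h(N,P)=0,\qquad h(y|y'P)=h(y'|yP)=0\ \text{ for }y\in Y.
\end{equation}
Then every extension of $h$ which is a one-point copy of $P$ over $MY'$ has
a full copy of $f$ over $M$ as a minor.
\end{lemma}
\begin{proof}
Let $G$ be the one-point copy, $z$ its new element, and $g$ the restriction
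of $G/z$ to $NY'$. For $A\subseteq M$ and $J\subseteq Y$,
$$
   g(AJ')=G(AJ'|z)=h(AJ'|P)=h(AJ|P)=f(AJ).
$$
So $g$ is the isomorphic image of $f$ on $MY'$. The case $A=M$,
$J=\emptyset$ gives $G(M,z)=0$. By the chain rule,
$$
   G(N,Y'z|M)=h(N,Y'|M)+G(N,z|MY')=0.
$$
Expanding in the other order yields $G(N,z|M)=0$ and $G(N,Y'|Mz)=0$. The
first equality and $G(M,z)=0$ imply $G(N,z)=0$, hence $g$ extends $f$. The
second one says that $g(N,Y'|M)=0$.
\end{proof}

By (\ref{eq:pad}), the conditions in (\ref{eq:mask}) hold for $h=f^+$ with
$y'=u_y$ and $P=p_Y$. The copies need pads of their own in later rounds.
These are obtained by copying the pads as well.

\begin{lemma}\label{lemma:commute}
Every full copy of $f^{+d}$ over $M^{+d}$ has the form $g^{+d}$, where $g$
is a full copy of $f$ over $M$. Here $u'_a$ and $p'_a$ are identified with
$u_{a'}$ and $p_{a'}$.
\end{lemma}
\begin{proof}
By induction it is enough to consider $d=1$. Let $G$ be a full copy of $f^+$
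over $M^+$. Let $g$ be its restriction to $E=NN'$, and put
$w(E)=\sum_{a\in E}g(a)=2w(N)-w(M)$. Conditions 1 and 3 of Lemma
\ref{lemma:pad} hold for $G$ and $g$, because each triple $a,u_a,p_a$ lies
within one of the two instances of $f^+$. In particular, $Eu_E$ spans the
ground set of $G$, and so
$$
   g(E)+G(u_E|E)=2f^+(N^+)-f^+(M^+)=2f(N)-f(M)+w(E).
$$
We have $g(E)\le2f(N)-f(M)$ by (\ref{eq:rank}), and $G(u_E|E)\le w(E)$. Thus
both are equalities. The first says that $g$ is a full copy. The second is
Condition 2, hence $G=g^+$.
\end{proof}

\begin{theorem}\label{thm:iterated}
For every polymatroid $f$ and every integer $d\ge0$,
$$
  f\in\CC_d\iff f^{+d}\in\AK_d\iff f^{+d}\in\CC^1_d.
$$
In particular, $f$ is self-adhesive if and only if $f^+$ has an AK extension
for every pair of subsets.
\end{theorem}
\begin{proof}
If $f\in\CC_d$, then $f^{+d}\in\CC_d$ by Lemma \ref{lemma:principal}. So
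both implications from left to right follow from Lemma \ref{lemma:chain}.

We show by induction that $f^{+d}\in\CC^1_d$ implies $f\in\CC_d$. This is
trivial for $d=0$. Suppose $(f^{+d})^+\in\CC^1_{d+1}$, and let
$M\subseteq N$. Apply Lemma \ref{lemma:simulate} to the polymatroid
$f^{+d}$, the subset $M^{+d}$, and the extension $(f^{+d})^+$. The one-point
copy required there can be chosen in $\CC^1_d$. By Lemma \ref{lemma:minor},
$f^{+d}$ has a full copy over $M^{+d}$ in $\CC^1_d$. By Lemma
\ref{lemma:commute} this copy is $g^{+d}$ for a full copy $g$ of $f$ over
$M$. The induction hypothesis gives $g\in\CC_d$. As $M$ was arbitrary,
$f\in\CC_{d+1}$.
\end{proof}

\begin{corollary}\label{corr:ineq}
A linear inequality $\alpha(f)\ge0$ on $N$ has a copy proof of depth $d$ if
and only if $\alpha(f)=\beta(f^{+d})$ identically in $f$, where $\beta\ge0$
is a linear inequality on $N^{+d}$ with an AK proof of depth $d$.
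\end{corollary}
\begin{proof}
Let the finitely many inequalities $\beta_i\ge0$ define $\AK_d$ on $N^{+d}$.
A set function $f$ is a restriction of $f^{+d}$, so it is a polymatroid
whenever $f^{+d}$ is. By Theorem \ref{thm:iterated}, the inequalities
$\beta_i(f^{+d})\ge0$ define $\CC_d$ on $N$. By Farkas' lemma, $\alpha$ is
non-negative on this cone exactly when it is a non-negative combination of
the linear forms $f\mapsto\beta_i(f^{+d})$.
\end{proof}

The depth is preserved, but the ground set grows by a factor of $3^d$. The
corollary compares the strength of the two methods, and makes no claim about
their computational cost.

\subsection{An example}

The pads cannot be dropped from Theorem \ref{thm:iterated}, however many AK
steps are allowed. The example showing this combines known arguments.
Matroids of rank three are in $\AK_\infty$ by \cite[Proposition 3.18]{bbfp}.
Deriving Desargues' theorem from the Ingleton--Main lemma goes back to
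Lindstr\"om \cite{lindstrom}, and Yashfe \cite[Theorem 18 and Remark
19]{yashfe} observed that the Copy Lemma supplies the necessary lifting to
rank four. We give the details to keep track of the depth.

\begin{example}\label{example:desargues}
The non-Desargues matroid belongs to $\AK_\infty$ and $\CC^1_\infty$, but
not to $\CC_3$. Consequently, some ten-variable inequality has a copy proof
of depth $3$ and no AK proof of any depth.
\end{example}
\begin{proof}
This simple matroid $(f,N)$ has rank three. Its points are $o$, $a_i$, $b_i$
for $1\le i\le3$, and $c_{ij}$ for $1\le i<j\le3$. Its dependent triples are
$oa_ib_i$, $a_ia_jc_{ij}$ and $b_ib_jc_{ij}$. It embeds in a projective
plane by Hall's free completion \cite{hall}. Hence it is a lattice
polymatroid, and Lemma \ref{lemma:chain} gives the two memberships.

Suppose $f\in\CC_3$. Then it has a full copy over $oa_3b_3$ in
$\CC_2\subseteq\AK_2$, of total rank $4$. Put $a=a'_1$, $b=b'_1$ and
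$v=c'_{13}$. Each of these three points raises the rank of every subset of
$N$ by one. In each of the triples $oab$, $a_3av$ and $b_3bv$, any two
points span the third.

For $i=1,2$ consider the sets $a_ia$, $b_ib$ and $c_{i3}v$ of rank $2$.
Their pairwise unions are spanned by their subsets $a_ib_ia$, $a_ic_{i3}v$
and $b_ic_{i3}v$, so they have rank $3$. The union of all three contains
$a_ib_ic_{i3}v$, so it has rank $4$. By Lemma \ref{lemma:lines}, two AK
steps produce an extension $g$ with elements $z_1$, $z_2$ of rank $1$, where
$z_i$ is spanned by each of $a_ia$, $b_ib$ and $c_{i3}v$.

As $g(a_iav)=g(a_ia_3v)=3$, we have $g(v|z_i)\ge g(v|a_ia)=1$. Thus
$g(vz_i)=2=g(c_{i3}vz_i)$, that is, $vz_i$ spans $c_{i3}$. The set
$S=z_1z_2c_{12}$ is spanned both by $a_1a_2a$ and by $b_1b_2b$, hence
$g(S)\le3+3-4=2$. Therefore
$$
   4=g(c_{12}c_{13}c_{23}v)\le g(Sv)\le3,
$$
a contradiction. Any linear inequality separating $f$ from the cone $\CC_3$
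proves the last claim.
\end{proof}

\section{Two-element copies}\label{sec:two}

A pad consists of two elements attached to a single point. If a polymatroid
contains something resembling a pad at that point, then a two-point copy
produces a fresh one. Call $a\in N$ \emph{masked} in $(f,N)$ if there are
subsets $U_a,P_a\subseteq N$ with
$$
   f(a,U_a)=f(a,P_a)=0,\qquad f(a|U_aP_a)=f(U_a|aP_a)=0.
$$

\begin{lemma}\label{lemma:masked}
Let $D(n,d)=(2^d-1)n+d$. If $f\in\CC^2_{D(n,d)}$ has at most $n$ elements
and all of them are masked, then $f\in\CC_d$.
\end{lemma}
\begin{proof}
Use induction on $d$ for all $n$ simultaneously. The case $d=0$ is trivial,
and $D(n,d+1)=n+1+D(2n,d)$. Let $(f,N)\in\CC^2_{D(n,d+1)}$ be as in the
statement, $M\subseteq N$, and $Y=N{-}M$.

For each $y\in Y$ in turn, add a two-point copy $y',p_y$ of $U_y,P_y$ over
$\{y\}$. This can be done so that the final extension $h$ is in
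$\CC^2_{1+D(2n,d)}$. Let $P=\{p_y:y\in Y\}$. If $W$ is the ground set just
before the step for $y$, then
$$
   h(y',W)=h(y',y)+h(y',W|y)=f(U_y,y)+0=0,
$$
and similarly $h(p_y,W)=0$. The chain rule gives $h(N,Y')=h(N,P)=0$. We also
have $h(y|y'p_y)=f(y|U_yP_y)=0$ and $h(y'|yp_y)=f(U_y|yP_y)=0$. Thus
(\ref{eq:mask}) holds.

Now copy the pair $P,\emptyset$ over $MY'$, and delete the second new
element. By Lemmas \ref{lemma:simulate} and \ref{lemma:minor} we get a full
copy $g\in\CC^2_{D(2n,d)}$ of $f$ over $M$. It has at most $2n$ elements.
Each of them lies in a restriction isomorphic to $f$, so it is masked. By
induction $g\in\CC_d$, and therefore $f\in\CC_{d+1}$.
\end{proof}

\begin{theorem}\label{thm:two}
A matroid belongs to $\CC_\infty$ if and only if it belongs to
$\CC^2_\infty$, and here $\CC^2_\infty$ cannot be replaced by
$\CC^1_\infty$. An arbitrary polymatroid $f$ belongs to $\CC_\infty$ if and
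only if $f^+\in\CC^2_\infty$.
\end{theorem}
\begin{proof}
Both ``only if'' parts follow from Lemmas \ref{lemma:minor} and
\ref{lemma:principal}. The claim about $\CC^1_\infty$ is Example
\ref{example:desargues}.

In $f^+$ each of $a$, $u_a$, $p_a$ is masked by the other two. Thus
$f^+\in\CC^2_\infty$ implies $f^+\in\CC_\infty$ by Lemma \ref{lemma:masked},
and then $f\in\CC_\infty$ by restriction.

Finally, let $f\in\CC^2_\infty$ be a matroid. Delete its connected
components of rank one, and call the remaining matroid $f_0$. Then
$f_0\in\CC^2_\infty$. A loop of $f_0$ is masked by two empty sets. Any other
element $a$ has a non-parallel element $u$ in its component. A circuit $C$
through $a$ and $u$ has at least three elements, so $a$ is masked by
$U_a=\{u\}$ and $P_a=C{-}au$. Lemma \ref{lemma:masked} gives
$f_0\in\CC_\infty$. The deleted components can be restored by free
extensions and duplications, hence $f\in\CC_\infty$.
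\end{proof}

For polymatroids with unmasked elements our argument needs one initial
padding. We do not know whether it can be avoided.

\begin{problem}\rm
Do the classes $\CC^2_\infty$ and $\CC_\infty$ coincide on all polymatroids?
\end{problem}

\end{document}
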